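# How much skewness information can symmetry modulation guarantee on the hypertorus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arctan-skewing was introduced to keep the Fisher Information matrix of a skewed toroidal model invertible at symmetry. We determine how far this aim can be pushed by any symmetry modulation that does not depend on the base density. Our criterion is the fraction of the information for skewness that survives when the center is unknown. It is evaluated in the worst skewness direction and for the worst base in a class of positive, continuously differentiable symmetric densities. For bases with unimodal marginals and arbitrary dependence, the supremum of this fraction over all schemes is exactly $1/2$ in every dimension. It is approached by arctan-skewing with new inner functions, which are smooth but highly oscillating. For jointly unimodal bases, the supremum is $1/2$ on the circle and $0$ in every dimension $d\ge2$. A variant of our construction satisfies the corresponding bound for the Kullback–Leibler divergence. This yields a finite-sample valid test of the hypothesis that a density is symmetric, with unimodal marginals, about an unspecified center.

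**Keywords:** Directional statistics; Efficient information; Skewness; Symmetry modulation; Tests for symmetry; Unimodality.

## 1 Introduction

Symmetry modulation turns a symmetric density into an asymmetric one by multiplying it by one plus an odd function. The idea underlies the skew-normal distribution of Azzalini (1985). It was carried to the circle by Umbach and Jammalamadaka (2009) and Abe and Pewsey (2011), and to the hypertorus $\mathcal T_d=(\mathbb R/2\pi\mathbb Z)^d$ by Ameijeiras-Alonso and Ley (2022). The construction needs no new normalizing constant, and it is easy to simulate from.

Its main inferential weakness is that a little skewing can imitate a small shift. The scores for location and skewness may then be collinear, making the Fisher Information matrix singular. The bases for which this happens were characterized by Ley and Paindaveine (2010) and Hallin and Ley (2012) in Euclidean space. For sine-skewing, they were found by Ley and Verdebout (2014) on the circle and by Schutte et al. (2026) on the hypertorus.

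Some schemes escape exact singularity. Hallin and Ley (2012) showed this for a periodic skewing function on the real line. Ley and Verdebout (2014) showed it for unimodal circular bases modulated by $\sin(k\theta)$ with $k\ge2$. Schutte et al. (2026) suggested looking for a toroidal scheme free from the problem, and Ley and Loizidou (2026) proposed the arctan-skewed densities

$$
f_0(\theta-\mu)\Big(1+\frac{2}{\pi d}\sum_{i=1}^d\arctan\big(\lambda_i v_i(\theta_i-\mu_i)\big)\Big), \tag{1}
$$

with $v_i(x)=\sin x/(1+\sin^2x)$ for all $i$. Here $f_0$ is the symmetric base, $\mu$ the center and $\lambda\in\mathbb R^d$ the skewness parameter. They characterized the singular bases of (1), and noted that other inner functions could be used.

These results decide whether a determinant vanishes. The sample size needed to tell skewness from a shift depends instead on how close to collinear the scores are. In this paper we therefore ask what fraction of the information for skewness a single scheme can retain over a whole class of bases. We know of no earlier positive guarantee of this kind for symmetry modulation over a nonparametric class of unimodal bases.

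For positive, continuously differentiable bases, we find the following suprema over all base-independent symmetry modulations.

| Class of symmetric bases | $d=1$ | $d\ge2$ |
|---|---|---|
| Unimodal marginals, arbitrary dependence | $1/2$ | $1/2$ |
| Unimodal marginals and unimodal joint density | $1/2$ | $1/2$ |
| Unimodal joint density | $1/2$ | $0$ |

Sine-skewing and arctan-skewing guarantee $0$ in every entry of the table. The last row is the class used for testing by Anastasiou et al. (2025) and Ley and Loizidou (2026). On that class, no scheme has a positive guarantee once $d\ge2$. If unimodality is required of the marginals, however, the price of an unknown center can be held arbitrarily close to a factor two in sample size, whatever the dependence. No scheme can guarantee a factor below two.

Section 2 states these results and shows that simpler choices of inner functions fail. Section 3 gives a non-local version and a test for symmetry. Section 4 discusses the limits of the results, and all theorems are proved in Section 5.

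## 2 The guaranteed efficiency and its main properties

### 2.1 Setting and main result

We identify $\mathcal T_d$ with $[-\pi,\pi)^d$. Let $\mathcal F$ be the class of positive $C^1$ densities on $\mathcal T_d$ with $f_0(-\theta)=f_0(\theta)$, and put

$$
\begin{aligned}
\mathcal H&=\{f_0\in\mathcal F:\ \text{the only local maximum of } f_0 \text{ is at } 0\},\\
\mathcal M&=\{f_0\in\mathcal F:\ \text{each one-dimensional marginal is nonincreasing on }[0,\pi]\}.
\end{aligned}
$$

The class $\mathcal M$ contains products of von Mises densities, the multivariate wrapped normal, and the bivariate wrapped Cauchy of Kato and Pewsey (2015). For $d=1$ we have $\mathcal H\subset\mathcal M$.

A *scheme* maps each base $f_0$ to the densities

$$
f_{\mu,\lambda}(\theta)=f_0(\theta-\mu)\big(1+G(\theta-\mu;\lambda)\big),
$$

where $G$ is odd in $\theta$, satisfies $|G|\le1$, and does not depend on $f_0$. We assume that $G(\theta;\lambda)=\lambda^\intercal w(\theta)+o(|\lambda|)$ uniformly in $\theta$ as $\lambda\to0$ in $\mathbb R^d$. The components of $w$ are assumed bounded, measurable and linearly independent in $L^2$.

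At symmetry, the score for skewness is $w$ and the score for location is $\phi=-\nabla\log f_0$. We define the *efficiency* and the *guaranteed efficiency* over a class $\mathcal C$ by

$$
e(w,f_0)=\min_{\beta\ne0}\ \min_{\alpha\in\mathbb R^d}
\frac{\mathbb E_{f_0}(\beta^\intercal w-\alpha^\intercal\phi)^2}{\mathbb E_{f_0}(\beta^\intercal w)^2},
\qquad
e(w,\mathcal C)=\inf_{f_0\in\mathcal C}e(w,f_0). \tag{2}
$$

Let $\Gamma$ be the Fisher Information matrix at symmetry, and suppose that its location block $\Gamma_{\mu\mu}$ is invertible. Then $e(w,f_0)$ is the largest number $c$ such that

$$
\Gamma_{\lambda\lambda}-\Gamma_{\lambda\mu}\Gamma_{\mu\mu}^{-1}\Gamma_{\mu\lambda}\succeq c\,\Gamma_{\lambda\lambda}.
$$

It vanishes exactly when $\Gamma$ is singular. It is also the smallest ratio between the noncentrality parameters of the locally optimal tests for symmetry with unspecified and with specified center.

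**Theorem 1.** *With suprema taken over all schemes, for every $d\ge1$,*

$$
\sup_w e(w,\mathcal M)=\sup_w e(w,\mathcal M\cap\mathcal H)=\frac12,
\qquad
\sup_w e(w,\mathcal H)=\begin{cases}1/2,&d=1,\\0,&d\ge2.\end{cases}
$$

### 2.2 The efficiency of arctan-skewing

Two circular examples show how much room for improvement there is. Let $v(\theta)=\sin\theta/(1+\sin^2\theta)$.

First, $|v(\theta)-\frac23\sin\theta|\le\frac13|v(\theta)|$. Hence arctan-skewing has efficiency at most $1/9$ at every non-uniform von Mises base.

Second, the unimodal density

$$
f_0(\theta)\propto\frac{\sqrt2+\cos\theta}{\sqrt2-\cos\theta}
$$

has $\phi=2\sqrt2\,v$, so its efficiency is $0$. Its cosine moments of order $p\ge1$ are $\gamma\rho^{p-1}$, with $\rho=\sqrt2-1$ and $\gamma=(6\sqrt2-4)/7$. It is therefore a symmetric member of the family of Kato and Jones (2015). The singular set in Theorem 1 of Ley and Loizidou (2026) thus does meet a published family, contrary to the remark following that theorem.

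### 2.3 Upper bounds for all schemes

For an odd function $v$ on the circle, write

$$
v^+=v\,\mathbb 1\{v\sin\theta>0\},\qquad v^-=v\,\mathbb 1\{v\sin\theta<0\}.
$$

Both parts are odd and $v=v^++v^-$. On $(0,\pi)$ they equal $\max(v,0)$ and $\min(v,0)$. The location score of a unimodal circular density has one sign on $(0,\pi)$, so a shift can imitate either part, but not both at once. This is the origin of the constant $1/2$.

Let $\|\cdot\|$ be the $L^2$ norm under the uniform probability measure. For a function $W$ on $\mathcal T_d$, let $W_i(\theta_i)$ be its uniform average over all coordinates except the $i$th.

**Theorem 2.** *Let $w$ be the score of any scheme.*

*(i) For every $\beta\ne0$, the function $W=\beta^\intercal w$ satisfies*

$$
e(w,\mathcal M\cap\mathcal H)\le
\frac{\sum_i\min(\|W_i^+\|^2,\|W_i^-\|^2)}{\|W\|^2}
\le\frac12\,\frac{\sum_i\|W_i\|^2}{\|W\|^2}\le\frac12 .
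$$

*(ii) If $d\ge2$, then $e(w,\mathcal H)=0$.*

*(iii) Suppose that $d\ge2$ and $w$ is continuous. For every $\varepsilon>0$ and every open neighborhood $O$ of $0$, some $f_0\in\mathcal H$ satisfies $\int_Of_0>1-\varepsilon$ and $e(w,f_0)<\varepsilon$.*

Part (i) gives a reason for the additive form of (1). If $e(w,\mathcal M)\ge1/2-\varepsilon$, then $\|W-\sum_iW_i\|^2\le2\varepsilon\|W\|^2$ for every $\beta$. Nearly optimal scores must therefore be nearly additive. Part (iii) shows that the obstruction for $d\ge2$ persists for concentrated bases.

### 2.4 A scheme that approaches the bound

Only the inner functions in (1) need to be changed.

**Theorem 3.** *For every $d\ge1$ and $\varepsilon\in(0,1/2)$, there are odd $C^\infty$ functions $v_1,\dots,v_d:\mathcal T_1\to[-1/2,1/2]$ for which the scheme (1) satisfies*

$$
e(w,f_0)\ge\frac12-\varepsilon\qquad\text{for all }f_0\in\mathcal M .
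$$

The resulting scheme keeps the unconstrained skewness parameter, the normalizing constant and the simulation algorithm of arctan-skewing.

The construction combines two properties. First, each $v_i$ oscillates so that $v_i^+$ and $v_i^-$ carry almost equal shares of its $L^2$ mass on every interval $(0,x)$. Second, the values of the different $v_i$ concentrate on geometric grids of very different spacings. This makes the variables $v_i(\theta_i)$ almost uncorrelated under *every* coupling of unimodal marginals.

On the circle only the first property is needed, and there is a simple Lipschitz example.

**Proposition 1.** *Let $d=1$, $\omega>0$ and $w(\theta)=\theta\sin(\omega\log(\pi/|\theta|))$, with $w(0)=0$. Then*

$$
e(w,\mathcal M)\ge\frac1{1+\exp(3\pi/\omega)}.
$$

For $\omega=10$, the bound exceeds $0.28$.

### 2.5 Why simpler inner functions fail

The functions in Theorem 3 change sign infinitely often, and they differ from one coordinate to the next. Neither feature can be dropped.

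**Theorem 4.** *Consider a scheme with $w(\theta)=(v_1(\theta_1),\dots,v_d(\theta_d))^\intercal$.*

*(i) If some $v_i$ is continuous, and neither changes sign nor vanishes identically on some interval $(0,x_0)\subset(0,\pi)$, then $e(w,\mathcal M\cap\mathcal H)=0$.*

*(ii) If $v_i=v_j\in C^\infty$ for some $i\ne j$, then $e(w,\mathcal M)=0$.*

Part (i) covers every nonzero real-analytic inner function, and hence sine-skewing, $k$-sine-skewing and arctan-skewing. By part (ii), when $d\ge2$ no common smooth inner function in (1) has a positive guarantee over $\mathcal M$, however much it oscillates.

## 3 Inference

Fix $\varepsilon\in(0,1/2)$ and the functions $v_i$ constructed for Theorem 3. In this section we use the variant

$$
G(\theta;\lambda)=\sum_{i=1}^d u_{i,\lambda}(\theta_i),
\qquad u_{i,\lambda}=\frac{2\arctan\lambda_i}{\pi d}\,v_i , \tag{3}
$$

which has the same score as (1).

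Let $\overline{\mathcal M}$ be the class of all symmetric densities whose marginals are nonincreasing on $(0,\pi]$, with no smoothness or positivity required. The null hypothesis with unspecified center is

$$
\mathcal S=\{g_0(\cdot-\nu):\ g_0\in\overline{\mathcal M},\ \nu\in\mathcal T_d\}.
$$

### 3.1 Distance from the null hypothesis

Write $D(f\|g)=\int f\log(f/g)$. If $g$ is symmetric about $\mu$, then

$$
D(f_{\mu,\lambda}\|g)=D(f_{\mu,\lambda}\|f_{\mu,0})+D(f_{\mu,0}\|g).
$$

Thus $D(f_{\mu,\lambda}\|f_{\mu,0})$ is the divergence from symmetry about the specified center $\mu$. Almost half of it survives when both the center and the base are free.

**Theorem 5.** *For the scheme (3), every $f_0\in\overline{\mathcal M}$, every $\mu\in\mathcal T_d$ and every $\lambda\in\mathbb R^d$,*

$$
\inf_{g\in\mathcal S}D(f_{\mu,\lambda}\|g)\ge\Big(\frac12-\varepsilon\Big)D(f_{\mu,\lambda}\|f_{\mu,0}).
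$$

*No scheme satisfies such an inequality with a constant larger than $1/2$.*

### 3.2 A test for symmetry about an unspecified center

For $s\in\{+,-\}^d$, put $N^s_\lambda(\theta)=\sum_iu_{i,\lambda}^{-s_i}(\theta_i)$, where the superscripts refer to the decomposition in Section 2.3. Let $(\mu^{(r)},\lambda^{(r)})_{r\ge1}$ be dense in $\mathcal T_d\times\mathbb R^d$. Given i.i.d. observations $\Theta_1,\dots,\Theta_n$, define

$$
E_n=\sum_{r\ge1}2^{-r}\min_s\prod_{j=1}^n\Big(1+N^s_{\lambda^{(r)}}(\Theta_j-\mu^{(r)})\Big),
\qquad p_n=\min(1,1/E_n).
$$

Factors equal to one plus an odd function are standard e-values for symmetry about a known center; see Ramdas et al. (2023) and Larsson et al. (2024). Here the minimum over signs accounts for the unknown center, which need not be estimated.

**Theorem 6.** *(i) For all $n$, all $g\in\mathcal S$ and all $a\in(0,1)$, we have $\mathbb P_g(p_n\le a)\le a$.*

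*(ii) Under the density $f_{\mu,\lambda}$ given by (3), with any $f_0\in\overline{\mathcal M}$, almost surely*

$$
\liminf_{n\to\infty}\ -\frac1n\log p_n\ge\Big(\frac12-\varepsilon\Big)D(f_{\mu,\lambda}\|f_{\mu,0}).
$$

For comparison, any $p$-values valid under the single density $f_{\mu,0}$ satisfy $\limsup_n-n^{-1}\log p_n\le D(f_{\mu,\lambda}\|f_{\mu,0})$ almost surely under $f_{\mu,\lambda}$. This is the Bahadur–Raghavachari inequality (Bahadur, 1971). Against the alternatives (3), our test therefore has Bahadur efficiency at least $1/2-\varepsilon$, even relative to tests that know both the center and the base.

## 4 Discussion

We have found the best uniform protection that a base-independent symmetry modulation can offer against confusion between location and skewness. For $d\ge2$, the answer depends on which kind of unimodality is assumed. Joint unimodality allows no guarantee, whereas marginal unimodality allows any guarantee below one half.

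The schemes of Theorem 3 mark a limit, and we do not propose them for fitting data. Their skewed densities can be multimodal. Their guarantee is also relative, so the information for skewness may itself be small. Theorem 4 shows that the oscillation is unavoidable among continuous coordinatewise schemes.

Our proof of the upper bound $1/2$ uses bases close to the uniform density. If $\mathcal M$ is restricted to concentrated bases, Theorem 3 still applies, but we do not know the optimal constant. We also leave open whether the supremum $1/2$ is attained. Mechanisms whose skewness score depends on the base are outside the scope of our bounds.

## 5 Technical details

Write $\partial_\alpha=\alpha^\intercal\nabla$. Given $W=\beta^\intercal w$ with $\beta\neq0$ and a nonnegative $C^1$ function $f$, set

$$
Q_\alpha(f)=\int\frac{(Wf+\partial_\alpha f)^2}{f},
$$

with $0/0=0$. The functional $Q_\alpha$ is homogeneous of degree one. It is subadditive because $(A+B)^2/(a+b)\le A^2/a+B^2/b$. If $f$ is positive and even, then (2) gives

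$$
e\Big(w,\frac f{\int f}\Big)\le\frac{Q_\alpha(f)}{\int W^2f}. \tag{4}
$$

Call $\alpha\in\mathbb Z^d$ *primitive* if its entries have greatest common divisor one. Such a vector is the first column of a matrix in $GL_d(\mathbb Z)$. This matrix defines linear coordinates $(x,y)\in\mathcal T_1\times\mathcal T_{d-1}$ which preserve the uniform measure and in which $\partial_\alpha=\partial_x$. We call them *adapted* to $\alpha$.

The first lemma makes a function unimodal while hardly changing one directional derivative.

**Lemma 1.** *Let $d\ge2$, let $\alpha$ be primitive, let $V$ be smooth and even, and let $\gamma>0$. There is a smooth even function $U$, whose only local maximum is at $0$, such that*

$$
\|\partial_\alpha U-\partial_\alpha V\|\le\gamma,
\qquad
|U_i'(t)-V_i'(t)|\le\gamma\sin t
$$

*for all $t\in[0,\pi]$ and all $i$ with $\alpha_i\ne0$.*

**Proof.** Use adapted coordinates and put $h(y)=\sum_j\cos y_j$. Let $\eta(y)\in[0,1]$ be smooth and even, equal to $1$ on an open neighborhood $O$ of $\{0,\pi\}^{d-1}$, and with uniform mean at most $\delta$. Define

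$$
U=V+\eta(y)(\cos x-V)+Kh(y).
$$

Outside $O$, the gradient of $h$ is bounded away from zero. For large $K$, all critical points of $U$ therefore have $y\in O$. There $U=\cos x+Kh(y)$, whose only local maximum is the origin.

We have $\partial_\alpha(U-V)=\eta B$, where $B=-\sin x-\partial_xV$ is smooth and odd, and does not depend on $\delta$ or $K$. Hence $\|\partial_\alpha(U-V)\|\le\sqrt\delta\,\|B\|_\infty$.

Now suppose that $\alpha_i\ne0$. Every smooth function $F$ satisfies $(\partial_\alpha F)_i=\alpha_iF_i'$. Since $\partial_\alpha\eta=0$, the average $\eta_i$ is constant, and so it is at most $\delta$. Consequently

$$
\alpha_i^2\,|(U_i-V_i)''|=|(\eta\,\partial_\alpha B)_i|\le\delta\|\partial_\alpha B\|_\infty .
$$

The function $(U_i-V_i)'$ is odd and periodic, so it vanishes at $0$ and $\pi$. On $[0,\pi]$ it is thus bounded in modulus by $C\delta\sin t$, with $C$ independent of $\delta$. Taking $\delta$ small proves the lemma. ∎

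**Proof of Theorem 2 (i) and (ii).** Let $U$ be smooth and even. For small $t>0$, consider the density $f_t\propto1+tU$. Applying (4) with the vector $\alpha/t$ gives

$$
\limsup_{t\downarrow0}e(w,f_t)\le\frac{\|W+\partial_\alpha U\|^2}{\|W\|^2}. \tag{5}
$$

The density $f_t$ lies in $\mathcal H$ if the only local maximum of $U$ is at $0$. It lies in $\mathcal M$ if $U_i'\le0$ on $[0,\pi]$ for all $i$. Fix $\gamma>0$.

For (ii), choose a finite sum $P=\sum_kb_k\sin(k^\intercal\theta)$, over nonzero $k\in\mathbb Z^d$, with $\|W-P\|\le\gamma$. Choose a primitive $\alpha$ orthogonal to none of these $k$. Then

$$
V_P=\sum_k\frac{b_k\cos(k^\intercal\theta)}{k^\intercal\alpha}
$$

satisfies $\partial_\alpha V_P=-P$. Lemma 1 gives a unimodal $U$ with $\|W+\partial_\alpha U\|\le2\gamma$. As $\gamma$ is arbitrary, (5) proves (ii).

For (i), use the orthogonal decomposition $W=\sum_iW_i+Z$. Every frequency of $Z$ has at least two nonzero entries. Let $P$ now be a partial Fourier sum of $Z$ with $\|Z-P\|\le\gamma$.

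Choose signs $s_i$ with $\|W_i^{s_i}\|\ge\|W_i^{-s_i}\|$. Since $s_iW_i^{s_i}\ge0$ on $(0,\pi)$, there are smooth odd functions $q_i$ and a constant $c>0$ such that

$$
\|q_i-W_i^{s_i}\|\le\gamma,\qquad s_iq_i(t)\ge c\sin t\quad\text{on }[0,\pi].
$$

Choose a primitive $\alpha$ with $s_i\alpha_i>0$ for all $i$ and orthogonal to no frequency of $P$. This is possible because an open orthant contains rational points outside any finite union of hyperplanes. Put

$$
V=V_P-\sum_i\frac1{\alpha_i}\int_0^{\theta_i}q_i .
$$

Then $V$ is smooth, even and periodic, and $\partial_\alpha V=-P-\sum_iq_i$. The averages $(V_P)_i$ vanish, so $V_i'(t)\le-c\sin t/|\alpha_i|$ on $[0,\pi]$.

If $d=1$, take $U=V$. If $d\ge2$, take $U$ from Lemma 1, with a tolerance smaller than both $\gamma$ and $c/\max_i|\alpha_i|$. In either case $f_t\in\mathcal M\cap\mathcal H$, and

$$
\|W+\partial_\alpha U\|\le\Big\|\sum_iW_i^{-s_i}\Big\|+(d+2)\gamma .
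$$

The functions $W_i^{-s_i}$ are orthogonal, being odd functions of different coordinates. Letting $\gamma\to0$ in (5) proves the first inequality in (i). The other two follow from $\|W_i^+\|^2+\|W_i^-\|^2=\|W_i\|^2$ and $\sum_i\|W_i\|^2\le\|W\|^2$. ∎

**Proof of Theorem 2 (iii).** We may assume $\varepsilon<1$. Let $W$ be the first component of $w$. The circles $\{t\alpha:t\in\mathbb R\}$ with $\alpha$ primitive have dense union, so $W$ does not vanish identically on all of them. Choose one on which it does not, and in adapted coordinates set

$$
\psi(x)=W(x,0),\qquad\Psi(x)=\int_0^x\psi .
$$

The function $\Psi$ is even, periodic and nonconstant. Choose $r\in(0,\pi)$ with $[-r,r]\times\{0\}\subset O$.

*Step 1: a density on the circle.* We find $c>0$ and an even $C^1$ density $F\ge0$, with $\int F'^2/F<\infty$, such that

$$
\int_{-r}^rF>1-\varepsilon,
\qquad
\int\frac{(\psi F+F'/c)^2}{F}<\varepsilon\int\psi^2F. \tag{6}
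$$

We start from $e^{-c\Psi}$, the singular exponential family of Hallin and Ley (2012).

Suppose first that $\Psi(x_0)\ne0$ for some $x_0\in(0,r)$. Replacing $W$ by $-W$ if necessary, assume $b=\Psi(x_0)>0$. Take a smooth even $\zeta$, supported in $[-r,r]$ and equal to $1$ on $[-x_0,x_0]$, with $\zeta'$ supported in $\{\Psi>b/2\}$. Let $F\propto\zeta^2e^{-c\Psi}$. Before normalization, the left side of the second inequality in (6) is

$$
4c^{-2}\int\zeta'^2e^{-c\Psi}=O(e^{-cb/2}).
$$

Integrating up to the first point where $\Psi=b/4$ shows that $\int\psi^2\zeta^2e^{-c\Psi}$ is at least a positive constant times $e^{-cb/4}$. Thus (6) holds for large $c$.

Otherwise $\psi=0$ on $[-r,r]$. Take a smooth even $\zeta$ supported there with $\int\zeta^2=1$. Let $F_c$ be the density proportional to $e^{-c\Psi}$, and put

$$
F=(1-\varepsilon/2)\zeta^2+(\varepsilon/2)F_c.
$$

By subadditivity, the left side of the second inequality in (6) is at most $4c^{-2}\int\zeta'^2$. Also $\int\psi^2F=\varepsilon I_c/(2c^2)$, where $I_c=\int F_c'^2/F_c$. It suffices to show that $I_c\to\infty$.

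Let $x_*$ be a boundary point of the set of minimizers of $\Psi$. Then $F_c(x_*)\ge1/(2\pi)$, while $F_c(x)/F_c(x_*)\to0$ at every non-minimizer $x$. The Cauchy–Schwarz inequality gives

$$
I_c\ge\frac{4\big(\sqrt{F_c(x_*)}-\sqrt{F_c(x)}\big)^2}{|x-x_*|}.
$$

Hence $\liminf I_c\ge2/(\pi|x-x_*|)$. Since $x$ can be arbitrarily close to $x_*$, we obtain $I_c\to\infty$.

*Step 2: a unimodal density on the torus.* Let $K_\sigma(y)$ be the product of $d-1$ centered von Mises densities with concentration $\sigma$. Define

$$
B(x)=1+\int_{|x|}^\pi\big(|F'(t)|+\sin t\big)\,dt,
\qquad
f(x,y)=F(x)K_\sigma(y)+\delta B(x)K_{\sigma'}(y).
$$

Since $F'(0)=F'(\pi)=0$, the function $f$ is $C^1$. It is also even and positive.

As $\sigma\to\infty$, continuity of $W$ shows that $Q_{\alpha/c}(FK_\sigma)$ and $\int W^2FK_\sigma$ converge to the two integrals in the second inequality of (6). Moreover, $\liminf\int_OFK_\sigma\ge\int_{-r}^rF$. Both $Q_{\alpha/c}(BK_{\sigma'})$ and $\int BK_{\sigma'}$ are bounded uniformly in $\sigma'$. We may therefore fix $\sigma$ large and then $\delta>0$ small so that, for every $\sigma'>0$,

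$$
Q_{\alpha/c}(f)<\varepsilon\int W^2f,\qquad\int_Of>(1-\varepsilon)\int f .
$$

Finally, choose $\sigma'$ with $\delta K_{\sigma'}(0)\ge K_\sigma(0)$. A point with $y\ne0$ is not a local maximum, because moving a nonzero coordinate of $y$ towards $0$ increases $f$. On $y=0$, we have $\partial_xf<0$ for $0<x<\pi$. Hence $f/\int f\in\mathcal H$, and (4) completes the proof. ∎

The next lemma contains the construction.

**Lemma 2.** *For $d\ge1$ and $\delta>0$, there are odd $C^\infty$ functions $v_1,\dots,v_d:\mathcal T_1\to[-1/2,1/2]$ with the following properties. Under every density in $\overline{\mathcal M}$, with $v_i$ evaluated at $\theta_i$, we have $\mathbb Ev_i^2>0$ and:*

*(a) $|\mathbb E\chi(v_i^+)-\mathbb E\chi(v_i^-)|\le\delta\,\mathbb Ev_i^2$ for every even continuous $\chi$ on $[-1/2,1/2]$ with $0\le\chi(z)\le z^2$;*

*(b) $\mathbb E|v_iv_j|\le\delta\,(\mathbb Ev_i^2\,\mathbb Ev_j^2)^{1/2}$ for $i\ne j$.*

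**Proof.** The properties are invariant under rescaling, so we construct functions bounded by $1$ and halve them at the end.

*Step 1: the functions.* Choose an integer $m\ge2$ with $2/m+\sqrt{2/m}+\sqrt{3/m}\le\delta$. Put

$$
n_i=m^{i-1},\qquad R=m^{2n_d},\qquad A_i=\{R^{\ell/n_i}:\ell\in\mathbb Z\}.
$$

Then $A_1\subset\dots\subset A_d$, and consecutive elements of $A_d$ have ratio $m^2$.

For each $i$, choose $p_i\in C_c^\infty(0,1)$ with $|p_i|\le1$ and $p_i(1-t)=-p_i(t)$, such that

$$
\int p_i^2\,\mathbb 1\{|p_i|=R^{-\ell/n_i}\}\ge\frac{1-1/m}{n_i}\int p_i^2>0,
\qquad0\le\ell<n_i. \tag{7}
$$

To do so, take disjoint closed intervals in $(0,1/2)$ with lengths proportional to $R^{2\ell/n_i}$. Give $p_i$ the value $R^{-\ell/n_i}$ on the $\ell$th interval. Join these plateaus to zero by sufficiently short smooth transitions, and reflect about $1/2$ with a change of sign.

For $n\ge1$, cut $J_n=(\pi/(n+1),\pi/n]$ into $L=3mR^2$ cells of equal length. On each cell, let $v_i$ be $R^{1-n}$ times the copy of $p_i$ obtained by mapping $(0,1)$ affinely onto that cell. Set $v_i(0)=0$ and extend $v_i$ oddly.

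For each $k$, the $k$th derivative of $v_i$ on $J_n$ is $O(R^{-n}n^{2k})$. Thus $v_i$ is smooth at $0$, with all derivatives zero there. It also vanishes near $\pi$, so it is smooth on the circle.

*Step 2: estimates on initial intervals.* Call the integral of $v_i^2$ over a set its *mass*. The mass of one cell of $J_n$, divided by the mass of all of $J_{n+1}$, equals

$$
\frac{R^2(n+2)}{nL}\le\frac1m .
$$

Every interval $(0,x)$ therefore consists of complete cells and a remainder carrying at most a fraction $1/m$ of its mass.

On a complete cell, $\chi(v_i^+)$ and $\chi(v_i^-)$ have equal integrals, by the antisymmetry of $p_i$. Hence

$$
\Big|\int_0^x\big(\chi(v_i^+)-\chi(v_i^-)\big)\Big|\le\frac1m\int_0^xv_i^2. \tag{8}
$$

Similarly, (7) gives

$$
\int_0^xv_i^2\,\mathbb 1\{|v_i|\notin A_i\}\le\frac2m\int_0^xv_i^2. \tag{9}
$$

Now let $i<j$ and $c>0$, and put $B_c=\bigcup_{a\in A_i}(ca/m,\ cam)$. Each of these disjoint intervals contains at most one element of $A_j$. Modulo multiplication by powers of $R$, there are $n_i$ intervals. So at most $n_i$ of the $n_j$ plateau heights of $|v_j|$ in any cell belong to $B_c$. By (7), the other plateaus carry at least a fraction

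$$
(1-1/m)(1-n_i/n_j)\ge1-2/m
$$

of the mass of that cell. Allowing for the remainder, we obtain, for every $c>0$,

$$
\int_0^xv_j^2\,\mathbb 1\{|v_j|\in B_c\}\le\frac3m\int_0^xv_j^2. \tag{10}
$$

*Step 3: unimodal marginals and arbitrary dependence.* A nonnegative nonincreasing function on $(0,\pi)$ is almost everywhere a mixture of indicators of intervals $(0,x)$. This is the representation of Khintchine (1938). All integrands in (8)–(10) are even, so these inequalities remain true with expectations in place of $\int_0^x$. This proves (a). Also $\mathbb Ev_i^2>0$, since every interval $(0,x)$ has positive mass.

For (b), let $i<j$ and $\sigma_i^2=\mathbb Ev_i^2$. Set $Y=|v_i|/\sigma_i$, $Z=|v_j|/\sigma_j$ and $c=\sigma_j/\sigma_i$. Outside the event $\{Y/m<Z<mY\}$, we have $YZ\le(Y^2+Z^2)/m$. On that event, either $|v_i|\notin A_i$ or $|v_j|\in B_c$. By the Cauchy–Schwarz inequality, (9) and (10),

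$$
\mathbb EYZ\le\frac2m+\sqrt{\frac2m}+\sqrt{\frac3m}\le\delta. \qquad∎
$$

**Proof of Theorem 3.** Apply Lemma 2 with $\delta=\varepsilon/(8d)$. Fix $f_0\in\mathcal M$, $\beta\ne0$ and $\alpha\in\mathbb R^d$. Then $W=\beta^\intercal w=\sum_iu_i(\theta_i)$, where each $u_i$ is a multiple of $v_i$. Put $S=\sum_i\mathbb Eu_i^2$. Lemma 2 gives

$$
\sum_{i\ne j}\mathbb E|u_iu_j|\le\delta dS,
\qquad
\Big|\mathbb E(u_i^\pm)^2-\tfrac12\mathbb Eu_i^2\Big|\le\tfrac\delta2\,\mathbb Eu_i^2. \tag{11}
$$

Choose signs $s_i$ with $s_i\alpha_i\ge0$, and let $N=\sum_iu_i^{-s_i}(\theta_i)$. By periodicity, a bounded function of $\theta_i$ is orthogonal to $\phi_j$ for $j\ne i$. Writing $f_{0,i}$ for the marginal densities, we obtain

$$
\mathbb E[N\alpha^\intercal\phi]=\sum_i\alpha_i\int u_i^{-s_i}\,(-f_{0,i}')\le0.
$$

Indeed, on $(0,\pi)$ we have $-f_{0,i}'\ge0$ and $\alpha_iu_i^{-s_i}\le0$, and each integrand is even. It follows that

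$$
\mathbb E(W-\alpha^\intercal\phi)^2
\ge2\mathbb E[N(W-\alpha^\intercal\phi)]-\mathbb EN^2
\ge2\mathbb E[NW]-\mathbb EN^2. \tag{12}
$$

Since $u_iu_i^\pm=(u_i^\pm)^2$, the bounds (11) yield

$$
\mathbb E[NW]\ge\Big(\frac{1-\delta}2-\delta d\Big)S,\qquad
\mathbb EN^2\le\Big(\frac{1+\delta}2+\delta d\Big)S,\qquad
\mathbb EW^2\le(1+\delta d)S.
$$

The ratio in (2) is therefore at least $(1/2-5\delta d)/(1+\delta d)\ge1/2-\varepsilon$. ∎

**Proof of Theorem 1.** We have $e(w,\mathcal M)\le e(w,\mathcal M\cap\mathcal H)$, so Theorems 2(i) and 3 give the first two equalities. For $d=1$, the classes $\mathcal H$ and $\mathcal M\cap\mathcal H$ coincide. For $d\ge2$, apply Theorem 2(ii). ∎

**Proof of Proposition 1.** For $d=1$, the argument leading to (12) applies to any bounded odd $w$, and gives

$$
e(w,f_0)\ge\frac{\min\big(\mathbb E(w^+)^2,\mathbb E(w^-)^2\big)}{\mathbb Ew^2}.
$$

The arches of $w$ on $(0,\pi)$ alternate in sign. Towards $0$, their masses decrease geometrically with ratio $q=\exp(-3\pi/\omega)$. Suppose that $x$ lies in an arch, and take the full mass of that arch as the unit. On $(0,x)$, the mass of the same sign is $t+q^2/(1-q^2)$ for some $t\in[0,1]$, and the mass of the opposite sign is $q/(1-q^2)$. Their ratio lies in $[q,1/q]$, so each sign carries a share of at least $q/(1+q)$. Mixing over $x$, as in Lemma 2, proves the claim. ∎

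**Proof of Theorem 4.** (i) Write $v=v_i$, and assume without loss of generality that $v\ge0$ on $(0,x_0)$. Put $\Psi(x)=\int_0^x|v|$, so that $b=\Psi(x_0)>0$. Take a product base with $i$th factor proportional to $\exp(-c\Psi(|\theta_i|)+\tau\cos\theta_i)$ and with non-uniform von Mises densities as the other factors. For $c,\tau>0$, it belongs to $\mathcal M\cap\mathcal H$.

In (2), take $\beta$ to be the $i$th unit vector and $\alpha=\beta/c$. As $\tau\downarrow0$, the ratio tends to

$$
\frac{\int_0^\pi(v-|v|)^2e^{-c\Psi}}{\int_0^\pi v^2e^{-c\Psi}} .
$$

The numerator is $O(e^{-cb})$, and the denominator is at least a positive constant times $e^{-cb/2}$. Let $c\to\infty$.

(ii) It suffices to treat $d=2$, since independent von Mises coordinates can be appended. Let $v=v_1=v_2$, $W=v(\theta_1)-v(\theta_2)$ and $\alpha=(1,1)^\intercal$. We build a thin ridge on which the scores are nearly collinear. We then make the marginals unimodal by adding mass along the diagonal, where $W$ vanishes.

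We may assume that $\max_{[0,\pi]}v>0$. By Sard's theorem, $v$ has a regular value strictly between $0$ and this maximum. Let $x_1<x_2$ be the first and last points of $(0,\pi)$ where it is taken. Since $v(0)=v(\pi)=0$, we have $v'(x_1)>0>v'(x_2)$. At $p=(x_1,x_2)$, therefore, $W=0$ and both partial derivatives of $W$ are positive.

Near $p$, integrate $W$ in the direction $\alpha$, starting from the curve $\{W=0\}$. After time $t$, the integral is $t^2$ times a positive smooth function. It can thus be written as $z^2/2$, where $z$ is smooth, vanishes on the curve, and satisfies

$$
W=z\,\partial_\alpha z,\qquad\partial_\alpha z>0.
$$

The vector $\nabla z(p)$ is a positive multiple of $\nabla W(p)$. Both $(\theta_1,z)$ and $(\theta_2,z)$ are consequently coordinate systems on a small neighborhood $O\subset(0,\pi)^2$ of $p$.

Fix $\zeta\in C_c^\infty(O)$ with $\zeta(p)\ne0$. On $O$, define

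$$
b_\tau=\tau^{-1}\zeta^2e^{-z^2/(2\tau^2)}.
$$

Extend it evenly to $-O$ and by zero elsewhere. For $i=1,2$, its $i$th marginal on $(0,\pi)$ is

$$
\int\tau^{-1}e^{-z^2/(2\tau^2)}\kappa_i(\theta_i,z)\,dz,
$$

where $\kappa_i$ is smooth, compactly supported in $(0,\pi)\times\mathbb R$, and independent of $\tau$. The derivatives of both marginals are therefore bounded in modulus by $C\sin\theta_i$ on $[0,\pi]$, with $C>0$ independent of $\tau$.

On $O$ we have $Wb_\tau+\tau^2\partial_\alpha b_\tau=2\tau\zeta(\partial_\alpha\zeta)e^{-z^2/(2\tau^2)}$. Hence, as $\tau\downarrow0$,

$$
Q_{\tau^2\alpha}(b_\tau)=O(\tau^4),\qquad\int W^2b_\tau\ge c\,\tau^2
$$

for some $c>0$.

Let $K_\sigma$ be the centered von Mises density with concentration $\sigma$, and put

$$
h_\sigma=(3+\cos\theta_1+\cos\theta_2)K_\sigma(\theta_1-\theta_2).
$$

Its marginals are $3+(1+\rho_\sigma)\cos\theta_i$, where $\rho_\sigma>0$ is the first cosine moment of $K_\sigma$. Thus $f=h_\sigma+b_\tau/C$ belongs to $\mathcal M$ after normalization.

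Since $|\partial_\alpha h_\sigma|\le2h_\sigma$ and $\int h_\sigma=6\pi$,

$$
Q_{\tau^2\alpha}(h_\sigma)\le2\int W^2h_\sigma+48\pi\tau^4.
$$

As $W$ vanishes on the diagonal, we can choose $\sigma$ so large that $\int W^2h_\sigma\le\tau^4$. Subadditivity and (4) then give $e(w,f/\int f)=O(\tau^2)$. ∎

**Proof of Theorem 5.** We may take $\mu=0$. Write $f=f_{0,\lambda}$ and $u_i=u_{i,\lambda}$, and note that $\sum_i|u_i|\le1/2$.

*Step 1: the null hypothesis.* Let $g\in\mathcal S$ have center $\nu$, and choose signs with $s_i\sin\nu_i\ge0$. The $i$th marginal $g_i$ is a nondecreasing function of $\cos(t-\nu_i)$, and

$$
\cos(t-\nu_i)-\cos(-t-\nu_i)=2\sin t\sin\nu_i.
$$

So $s_i(g_i(t)-g_i(-t))\ge0$ for almost all $t\in(0,\pi)$. On the same interval $s_iu_i^{-s_i}\le0$. Therefore

$$
\mathbb E_gN^s_\lambda=\sum_i\int_0^\pi u_i^{-s_i}(t)\big(g_i(t)-g_i(-t)\big)\,dt\le0. \tag{13}
$$

By Jensen's inequality,

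$$
D(f\|g)\ge\mathbb E_f\log(1+N^s_\lambda)-\log\mathbb E_g(1+N^s_\lambda)\ge\mathbb E_f\log(1+N^s_\lambda).
$$

It remains to prove that, for every $s$,

$$
\mathbb E_f\log(1+N^s_\lambda)\ge\Big(\frac12-\varepsilon\Big)D(f\|f_0). \tag{14}
$$

*Step 2: the alternative.* Let $\mathbb E$ denote expectation under $f_0$. Put $N=N^s_\lambda$, $P=G-N$ and

$$
k(z)=\tfrac12\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big].
$$

Averaging over $\theta$ and $-\theta$ gives

$$
D(f\|f_0)=\mathbb Ek(G),\qquad
\mathbb E_f\log(1+N)=\mathbb Ek(N)+\mathbb E[P\operatorname{artanh}N].
$$

On $[-1/2,1/2]$ we have $1\le k''\le4/3$, so that $z^2/2\le k(z)\le z^2$. Moreover,

$$
k(a+b)-k(a)-k(b)=\int_0^a\!\!\int_0^bk''(x+y)\,dy\,dx.
$$

By induction, whenever $\sum_i|z_i|\le1/2$,

$$
\Big|k\Big(\sum_iz_i\Big)-\sum_ik(z_i)\Big|\le\sum_{i\ne j}|z_iz_j|.
$$

Since $u_i^+u_i^-=0$ and $|\operatorname{artanh}N|\le2|N|$, we also have $|P\operatorname{artanh}N|\le2\sum_{i\ne j}|u_iu_j|$.

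Put $S=\sum_i\mathbb Eu_i^2$ and $T=\sum_i\mathbb Ek(u_i)$, so that $S\le2T$. If $u_i=a_iv_i$ with $a_i\ne0$, Lemma 2(a) with $\chi(z)=k(a_iz)/a_i^2$ gives

$$
\mathbb Ek(u_i^\pm)\ge\tfrac12\mathbb Ek(u_i)-\tfrac\delta2\,\mathbb Eu_i^2.
$$

This is trivial if $a_i=0$. The first bound in (11) holds throughout $\overline{\mathcal M}$. Combining these estimates,

$$
\mathbb E_f\log(1+N)\ge\frac T2-\frac{\delta S}2-3\delta dS\ge\Big(\frac12-7\delta d\Big)T,
\qquad
D(f\|f_0)\le(1+2\delta d)T.
$$

As $\varepsilon=8\delta d$, this proves (14).

*Step 3: sharpness.* Take any scheme and any $f_0\in\mathcal M$. As $t\to0$, uniformly in $\theta$,

$$
\frac{f_{0,t\beta}}{f_0}=1+t\beta^\intercal w+o(t),
\qquad
\frac{f_{t\alpha,0}}{f_0}=1+t\alpha^\intercal\phi+o(t).
$$

Hence $D(f_{0,t\beta}\|f_{t\alpha,0})/D(f_{0,t\beta}\|f_0)$ converges to the ratio in (2). Since $f_{t\alpha,0}\in\mathcal S$, Theorem 2(i) excludes every constant above $1/2$. ∎

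**Proof of Theorem 6.** Fix $g\in\mathcal S$. The class $\mathcal S$ is invariant under translations. For each $r$, (13) thus provides a nonrandom sign vector for which the corresponding product in $E_n$ has expectation at most one. Hence $\mathbb E_gE_n\le1$, and Markov's inequality gives (i).

Under $f_{\mu,\lambda}$, the strong law of large numbers shows that, almost surely,

$$
\liminf_n\frac1n\log E_n\ge\sup_r\min_s\
\mathbb E_{f_{\mu,\lambda}}\log\Big(1+N^s_{\lambda^{(r)}}(\Theta-\mu^{(r)})\Big).
$$

The function $N^s_{\lambda'}(\theta-\mu')$ is jointly continuous in $(\theta,\mu',\lambda')$ and bounded in modulus by $1/2$. Letting $(\mu^{(r)},\lambda^{(r)})$ approach $(\mu,\lambda)$ and applying (14) gives (ii). ∎
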